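# Minimax Limits of Grouped Semi-Supervised Two-Sample Comparison under a Pairwise Single-Index Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order theory does not say how far unlabelled covariates can reduce the error of a two-sample comparison when they predict that comparison well. We determine, up to constant factors, the finite-sample minimax mean squared error for weighted aggregates of group-specific probabilities $P(Y_2>Y_1)$, under the pairwise single-index model studied by Xu and Tan. Covariates have fixed dimension and densities bounded above and below on a cube, and the index has $p_r$ nonzero coefficients in arm $r$, all of comparable size. The link need only be measurable. The number of groups, the sample sizes and the bound $q$ on the residual variance are arbitrary. For the equal-weight average of $K$ groups, with $n$ labelled units among $M$ units per arm, the risk is of order
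$$
\frac1K\Big(\frac1M+n^{-2-2p_{\min}/p_{\max}}\Big)+\min\Big(q^2,\frac{q}{Kn}\Big),
$$
where $p_{\min}$ and $p_{\max}$ are the smaller and larger of $p_1,p_2$. The error can therefore fall far below $n^{-1/2}$, and its ultimate limit is set by the endpoint orders of the two score densities. If the group probabilities lie in $[1/4,3/4]$, the endpoint term becomes $n^{-4}$, the inverse square of the number of labelled pairs. The upper bound rests on a rigidity theorem: residual variance at most $q$ forces the link to be within $O(q)$ of a single step in mean absolute distance. We also find the minimax risk for links with an exponentially steep transition.

**Keywords:** semi-supervised inference; two-sample comparison; single-index model; minimax lower bound; endpoint geometry

**MSC 2020:** 62C20, 62G05, 62D10.

## 1 Introduction

### 1.1 Motivation and Grouped Comparison

Xu and Tan (2026a) estimate two-sample functionals within groups by imputing pairwise comparisons from a single index. Suppose that arm $r$ of a group has $n_r$ labelled units among $M_r$ units. For a fixed distribution with a smooth link, and comparable labelled arm sizes, they obtain an expansion with variance
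$$
\sum_{r=1}^2\Big\{\frac{\operatorname{Var}(\phi_{Xr})}{M_r}+\frac{\operatorname{Var}(\phi_{Yr})}{n_r}\Big\}\tag{1}
$$
and remainder $o_p\{\min(n_1,n_2)^{-1/2}\}$. Here $\phi_{Xr}$ and $\phi_{Yr}$ are the projections on arm $r$ of the conditional mean and of the residual. The number of labelled pairs does not appear in (1). The orders at which the score densities vanish at their endpoints restrict the tuning but do not appear either. The number of groups is fixed, and its growth is listed as an extension.

Each $\operatorname{Var}(\phi_{Yr})$ is at most the residual variance of the comparison, which is the minimum of the population profile criterion. Semi-supervision is most valuable when this minimum is small and the $M_r$ are large. In that regime (1) can be arbitrarily small, and the expansion no longer identifies the size of the error. We ask what the best possible error is, uniformly over the model and for any number of groups.

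### 1.2 Related Literature

The pairwise single-index model for the probabilistic comparison was used for semi-supervised estimation by Tan, Zhang and Zhou (2025). After the grouped extension, Xu and Tan (2026b) derived a first-order efficiency bound under censoring, and Xu and Tan (2026c) developed fast computation. The statistical guarantees of these extensions are at the root-$n$ scale.

The closest lower bounds are those of Zhang, Brown and Cai (2019) for means and Kim et al. (2025) for $U$-statistics, which match variances of the form (1). Kim et al. also treat degenerate bivariate kernels and obtain a matching bound for a squared mean. Neither paper imposes a pairwise index. We know of no earlier finite-sample minimax rate for that model.

Our estimator is built from familiar parts. Its prediction-plus-correction form is standard (Angelopoulos et al., 2023; Kim et al., 2025). Similar corrections allow a volume to be estimated faster than the underlying set (Korostelev and Tsybakov, 1993; Baldin and Reiß, 2016). The fitted predictor is a two-sample version of maximum rank correlation (Han, 1987), stabilized by the median device of Nemirovsky and Yudin (1983). General fast-rate bounds for ranking reach order $1/n$ (Clémençon, Lugosi and Vayatis, 2008), whereas we need rates down to $n^{-2}$. Two of our lower bounds use a reduction to ranks adapted from Gravin, Sun and Tang (2022).

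### 1.3 Methodological Challenges and Approach

In ordinary binary single-index regression, zero residual variance allows the link to be the indicator of any measurable set. Comparisons are more restrictive because four outcomes cannot form a cycle. We combine this fact with the additivity of the index to show that the link is nearly a step, with an error linear in the residual variance.

The step must then be learned from dependent pairs, possibly where the score density is almost zero. At each scale we construct a bounded number of test sets, one of which any inaccurate classifier must label wrongly throughout. Second-moment bounds then give the exact order, without logarithmic factors.

Finally, biases add across groups. We use an exactly unbiased correction and clip it only in groups where accepting a bias lowers the aggregate risk bound.

### 1.4 Contributions and Organization

All results concern the probabilistic comparison, with covariates on a cube and index coefficients of comparable size. Theorem 3.1 proves rigidity of the link. Theorem 3.3 gives matching upper and lower bounds for all sample sizes, residual variances, nonnegative weights and numbers of groups. Theorem 3.5 does the same for steep links. For a fixed positive residual-variance bound and a fixed number of groups, these results show that the root-$n$ order of Xu and Tan cannot be improved uniformly. For small residual variance they determine how much improvement is possible.

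Section 2 defines the model and estimator, Section 3 states the results, and Section 4 discusses their scope. Appendices A–C contain conventions, auxiliary lemmas and the main proofs.

## 2 Grouped Semi-Supervised Estimation

### 2.1 Targets and Data Structure

In arm $r\in\{1,2\}$ of group $k\in\{1,\ldots,K\}$ there are $M_{rk}$ independent copies of $O_{rk}=(X_{rk},Y_{rk})$, with $Y_{rk}$ real. All covariates are observed, together with the first $n_{rk}\ge1$ outcomes. Arms and groups are independent. The targets are
$$
\Delta_k=P(Y_{2k}>Y_{1k}),\qquad \Delta_a=\sum_{k=1}^K a_k\Delta_k,
$$
for given weights $a_k\ge0$. Put $n_k=\min_r n_{rk}$ and $M_k=\min_r M_{rk}$. Within one group we omit $k$ and write $X=(X_1,X_2)$ and $H=\mathbf 1\{Y_2>Y_1\}$.

Fix integers $d_r\ge p_r\ge1$ and a number $\Lambda\ge2$. Let $d=d_1+d_2$ and $p=p_1+p_2$. All constants, including those implied by $\asymp$, depend only on $(d_1,d_2,\Lambda)$.

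**Assumption 2.1 (Design).** The vector $X_r$ has a density on $[0,1]^{d_r}$ with values in $[1/\Lambda,\Lambda]$.

### 2.2 Single-Index Classes

Let $\mathcal B$ be the set of $\beta=(\beta_1,\beta_2)$ such that $\beta_r$ has exactly $p_r$ nonzero entries, each with modulus in $[1/\Lambda,1]$. Their positions and signs are unknown. The density of $\beta_r^\top X_r$ then has endpoint order $p_r-1$, so $p_r$ has the same meaning as in Xu and Tan (2026a).

**Assumption 2.2 (Pairwise single index).** For some $\beta\in\mathcal B$ and some measurable $m:\mathbb R\to[0,1]$, we have $E(H\mid X)=m(\beta^\top X)$.

We consider two families of laws satisfying both assumptions.

- For $q\in[0,1/4]$, the class $\mathcal P(q)$ requires $E\{H-m(\beta^\top X)\}^2\le q$. Thus $\mathcal P(1/4)$ places no restriction on the link.
- For $\sigma\in(0,1]$, the class $\mathcal S(\sigma)$ requires $|m(s)-\mathbf 1\{s>s_0\}|\le2e^{-|s-s_0|/\sigma}$ for some $s_0$ and all $s$.

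The *balanced* subclasses $\mathcal P^\circ(q)$ and $\mathcal S^\circ(\sigma)$ also require $1/4\le\Delta\le3/4$. For classes $\mathcal C_1,\ldots,\mathcal C_K$, define
$$
\mathcal R\{\mathcal C_k\}=\inf_{\widehat\Delta}\ \sup_{P_1\in\mathcal C_1,\ldots,P_K\in\mathcal C_K}\mathbb E(\widehat\Delta-\Delta_a)^2 .
$$
The infimum is over all estimators, including those that use the numerical outcomes.

Two scales will occur, the *endpoint scale* and the *pair scale*:
$$
\rho_k=\max_{r=1,2}n_{rk}^{-p/p_r},\qquad \rho_k^\circ=\frac1{n_{1k}n_{2k}}.\tag{2}
$$
The pair scale is a weighted geometric mean of the two terms in the maximum. Hence $\rho_k^\circ\le\rho_k\le1/n_k$, and $\rho_k^\circ=\rho_k$ exactly when $n_{1k}^{1/p_1}=n_{2k}^{1/p_2}$.

### 2.3 Group and Aggregate Estimators

Let $\mathcal G$ be the class of classifiers $x\mapsto\mathbf 1\{\beta^\top x>s\}$ with $\beta\in\mathcal B$ and $s\in\mathbb R$. Let $\mathcal G_0$ be its subclass with rational parameters, enumerated in a fixed order. Put $J=2p+3$, and let $[z]_\tau$ denote $z$ clipped to $[-\tau,\tau]$.

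**Algorithm 1 (Corrected step imputation in one group).** The input is the group's data and a level $\tau\in(0,\infty]$.

1. If $n<4J$, set $\widehat g=0$ and go to Step 4. Otherwise reserve, in each arm, $2J-1$ disjoint training blocks of $\lfloor n_r/(4J)\rfloor$ labelled units.
2. For each $j$, form all cross-arm pairs from the two $j$th blocks. Let $\widehat g_j$ be the first $g\in\mathcal G_0$ that minimizes the number of these pairs with $H\ne g(X)$.
3. Let $\widehat g$ be the pointwise majority vote of $\widehat g_1,\ldots,\widehat g_{2J-1}$.
4. Among the unreserved units, let $\mathbb Q$ average over all cross-arm covariate pairs and $\mathbb P$ over all labelled cross-arm pairs. Return
$$
\widehat\Delta(\tau)=\mathbb Q\widehat g+\big[\mathbb P(H-\widehat g)\big]_\tau .
$$

The aggregate estimator is $\sum_k a_k\widehat\Delta_k(\tau_k)$. It uses outcomes only through cross-arm comparisons.

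## 3 Minimax Properties

### 3.1 Link Rigidity and Group-Level Bounds

**Theorem 3.1 (Rigidity of the link).** There is a constant $C_0$ with the following property. Under Assumptions 2.1–2.2, let $Q=E\{H-m(\beta^\top X)\}^2$. For some sign and some threshold $s$, the classifier $g(x)=\mathbf 1\{\pm\beta^\top x>s\}$ satisfies
$$
Q\le P\{H\ne g(X)\}=E|m(\beta^\top X)-g(X)|\le C_0Q .
$$

**Remark 3.1 (Role of the comparison function).** No monotonicity of $m$ is assumed. The conclusion fails for general bounded comparison functions. With $Y_r=\beta_r^\top X_r$, the comparison $\mathbf 1\{Y_1+Y_2\in F\}$ has zero residual variance and link $\mathbf 1_F$, for any Borel set $F$.

For an event $F$ determined by $(O_1,O_2)$, define
$$
\mathcal V(F)=\frac{E\{P(F\mid O_1)^2\}}{n_1}+\frac{E\{P(F\mid O_2)^2\}}{n_2}+\frac{P(F)}{n_1n_2}.
$$
The next result does not use the single-index assumption.

**Proposition 3.2 (Group-level bias and variance).** Let Assumption 2.1 hold, let $g\in\mathcal G$, and put $N=\{H\ne g(X)\}$.

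*(i) Unclipped correction.* The estimator $\widehat\Delta(\infty)$ is unbiased, and
$$
\operatorname{Var}\widehat\Delta(\infty)\le C\{M^{-1}+\mathcal V(N)+\rho^2\}.
$$

*(ii) Clipped correction.* If $q>0$, $P(N)\le C_0q$ and $\tau=q+\rho^2/q$, then
$$
|\mathbb E\widehat\Delta(\tau)-\Delta|\le Cq,\qquad \operatorname{Var}\widehat\Delta(\tau)\le C(M^{-1}+q^2+\rho^2).
$$

*(iii) Interior thresholds.* If $\max(n_1,n_2)\le n^2$ and $1/8\le Eg(X)\le7/8$, then (i) and (ii) hold with $\rho^\circ$ in place of $\rho$ throughout.

### 3.2 Aggregation over Any Number of Groups

Given $q_1,\ldots,q_K\in[0,1/4]$, put
$$
\mathcal A=\min_{B\subseteq\{1,\ldots,K\}}\Big\{\Big(\sum_{k\in B}a_kq_k\Big)^2+\sum_{k\notin B}\frac{a_k^2q_k}{n_k}\Big\}.\tag{3}
$$

**Theorem 3.3 (Minimax risk under a residual-variance bound).**

*(i) Full classes.* For all $K$, all nonnegative weights and all sample sizes,
$$
\mathcal R\{\mathcal P(q_k)\}\asymp\sum_{k=1}^Ka_k^2\Big(\frac1{M_k}+\rho_k^2\Big)+\mathcal A .
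$$

*(ii) Balanced classes.* If $\max_r n_{rk}\le n_k^2$ for every $k$, then
$$
\mathcal R\{\mathcal P^\circ(q_k)\}\asymp\sum_{k=1}^Ka_k^2\Big\{\frac1{M_k}+\frac1{(n_{1k}n_{2k})^2}\Big\}+\mathcal A .
$$

Algorithm 1 attains both rates, with clipping only in groups that belong to a minimizing set $B$ in (3).

**Corollary 3.4 (Equal groups).** Suppose that $a_k=1/K$, $n_{rk}=n$, $M_{rk}=M$ and $q_k=q$. Then
$$
\mathcal R\{\mathcal P(q)\}\asymp\frac1K\Big(\frac1M+n^{-2-2p_{\min}/p_{\max}}\Big)+\min\Big(q^2,\frac q{Kn}\Big).
$$
For $\mathcal P^\circ(q)$, the term $n^{-2-2p_{\min}/p_{\max}}$ is replaced by $n^{-4}$.

**Remark 3.2 (Endpoint orders and pair counts).** Take $K=1$ and $q=0$. The minimax root mean squared error is of order $M^{-1/2}+n^{-1-p_{\min}/p_{\max}}$. If $p_1=p_2$, unlabelled data improve its order until $M\asymp n^4$, and the limiting error is $n^{-2}$. If $(p_1,p_2)=(4,2)$, improvement stops at $M\asymp n^3$, with error $n^{-3/2}$. The loss comes from nearly separated arms, whose region of overlap may contain no labelled unit from one arm.

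**Remark 3.3 (Number of groups).** In Corollary 3.4 the residual term changes form at $K\asymp1/(nq)$. With fewer groups, a bias of order $q$ is acceptable, and adding groups does not reduce this term. With more groups, the unbiased estimator is rate optimal.

**Remark 3.4 (Source of the lower bounds).** All lower bounds hold when $\beta$ is known. Apart from the terms $1/M_k$, they also hold when the covariate law is known. If all $q_k>0$, Theorem 3.3(i) remains true when the links are required to be infinitely differentiable; see the end of Appendix C.3.

### 3.3 Steep Links

The least favourable residuals in $\mathcal P(q)$ come from rare outlying units. If misordering occurs mainly between units with similar scores, the residual contribution takes a different form.

**Theorem 3.5 (Minimax risk for steep links).** For all $K$, all nonnegative weights, all sample sizes and all $\sigma_k\in(0,1]$,
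$$
\mathcal R\{\mathcal S(\sigma_k)\}\asymp\sum_{k=1}^Ka_k^2\Big(\frac1{M_k}+\frac{\sigma_k^2}{n_k}+\frac{\sigma_k}{n_{1k}n_{2k}}+\rho_k^2\Big).
$$
If $\max_r n_{rk}\le n_k^2$ for every $k$, the same holds for $\mathcal S^\circ(\sigma_k)$ with $\rho_k^\circ$ in place of $\rho_k$. The unbiased estimator $\sum_ka_k\widehat\Delta_k(\infty)$ attains both rates without knowledge of the $\sigma_k$.

After its covariates are rescaled to the unit cube, the simulation design of Xu and Tan (2026a) lies in $\mathcal S(\sigma)$ for a suitable $\Lambda$. It has $p_1=p_2=2$, and $\sigma$ is proportional to the error standard deviation. For this geometry, with one group, $n_1=n_2=n$ and $M\ge n^4$, Theorem 3.5 gives three regimes.

| Transition width | Order of the minimax root mean squared error |
|---|---|
| $n^{-1}\le\sigma\le1$ | $\sigma n^{-1/2}$ |
| $n^{-2}\le\sigma\le n^{-1}$ | $\sigma^{1/2}n^{-1}$ |
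| $\sigma\le n^{-2}$ | $n^{-2}$ |

## 4 Conclusions and Discussion

Pair counts and endpoint orders are absent from the first-order variance, yet they determine the error that remains when the residual variance is small and covariates are plentiful. The pairwise single-index assumption supplies the structure needed to reach this limit, because a small residual variance forces a nearly step-shaped link.

The results determine orders of magnitude and not leading constants. They require fixed dimension, the design in Assumption 2.1, and active coefficients bounded away from zero. The estimator uses $(p_1,p_2,\Lambda)$, and its clipped version also uses the bounds $q_k$. We have not treated adaptation to these quantities, confidence intervals at the faster rates, or other comparison functions.

## Appendix A. Notation and Conventions

The symbols $P$ and $E$ refer to a fresh pair $(O_1,O_2)$, while $\Pr$ and $\mathbb E$ refer to the data. Lebesgue measure on the line is $|\cdot|$. The positive constants $c$ and $C$ may change from line to line.

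Inclusions between subsets of the cube are understood up to null sets. This is harmless for the fitted classifiers: $\mathcal G_0$ is countable, so almost surely no observed pair lies in any of the exceptional sets.

Suppose that $|f|\le\mathbf 1_F$, and average $f$ over all cross-arm pairs formed from at least $cn_r$ units in arm $r$. By the Hoeffding (1948) decomposition, this average has variance at most $C\mathcal V(F)$. The functional $\mathcal V$ is monotone, and
$$
\mathcal V(F)\le\frac{3P(F)}n,\qquad \mathcal V\Big(\bigcup_{j=1}^iF_j\Big)\le i\sum_{j=1}^i\mathcal V(F_j).\tag{A.1}
$$

For lower bounds we use $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$ and $\mathrm{KL}\le\chi^2$. Suppose that a target is constant under each of two priors, with values differing by $\delta$, and that the data have marginal densities $f_0$ and $f_1$. Under the equal mixture of the priors, the expected posterior variance is
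$$
\delta^2\int\frac{f_0f_1}{2(f_0+f_1)}\ge\frac{\delta^2}4\{1-\mathrm{TV}(f_0,f_1)\}.\tag{A.2}
$$

## Appendix B. Auxiliary Lemmas

### B.1 Endpoint Geometry and Step Estimation

Assumption 2.1 is in force in this subsection. Fix $g\in\mathcal G$. Reflections $x_l\mapsto1-x_l$ preserve both that assumption and $\mathcal G$. Replacing every classifier by its complement preserves $\mathcal G$ and all disagreement sets. In describing such sets we may therefore assume that
$$
g(x)=\mathbf 1\{b^\top x<\delta\},\qquad b\in\mathcal B,\quad b_l\ge0,\quad0\le\delta\le\|b\|_1/2 .
$$
A *scale* is a number $t\in\{2^j:j\in\mathbb Z\}$. Put $\ell_t=\max(t,\delta)$ and $\mu_t=t\ell_t^{p-1}$.

**Lemma B.1 (Containers and test sets).** For each scale $t$ there are a subset $E_t$ of the cube and a family $\mathcal T_t$ of at most $C$ subsets of $E_t$ with the following properties.

(i) $E_t$ lies in a product $F_{1t}\times F_{2t}$ with $P(X_r\in F_{rt})\le C\ell_t^{p_r}$, and $P(E_t\mid X_r)\le C\mu_t/\ell_t^{p_r}$. If $t>p$, then $E_t$ is the whole cube.

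(ii) Every $T\in\mathcal T_t$ has $P(T)\ge c\mu_t$.

(iii) If $g'\in\mathcal G$ and $D=\{g'\ne g\}$ is not contained in $E_t$, then $D$ contains some $T\in\mathcal T_t$.

*Proof. Case $t>\delta$.* A *corner box of side $w$* requires $p_1$ specified coordinates of $x_1$ and $p_2$ specified coordinates of $x_2$ each to lie within $w$ of a specified endpoint of $[0,1]$. There are at most $C$ such boxes of each side. After its own reflections, any $g'\in\mathcal G$ has the form $\mathbf 1\{b'^\top x<\delta'\}$ with $b'_l\ge0$ and $\delta'\ge0$. Thus $\{g'=1\}$ lies in a corner box of side $\Lambda\delta'$ and contains one of side $\delta'/p$.

Let $E_t$ be the union of all corner boxes of side $2p\Lambda^2t$. This gives (i). If that side is at least $1/2$, then $E_t$ is the cube, and we take $\mathcal T_t$ empty.

Otherwise let $\mathcal T_t$ consist of the corner boxes of side $2\Lambda t$, each with $\{g=1\}$ removed. Their volumes are at least $(2\Lambda t)^p-(\Lambda t)^p$, which gives (ii). Since $\{g=1\}\subseteq E_t$, the relation $D\not\subseteq E_t$ implies $\{g'=1\}\not\subseteq E_t$. Then $\delta'/p>2\Lambda t$, which gives (iii).

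*Case $t\le\delta$.* Let $E_t=\{|b^\top x-\delta|\le t\}$. On this set every active coordinate is at most $2\Lambda\delta$. Given all other coordinates, any one active coordinate is confined to an interval of length $2\Lambda t$. These two facts give (i).

Put $z_l=x_l/\delta-1/\|b\|_1$ for active coordinates and $z_l=x_l-1/2$ for the others. Let $u=b^\top z=b^\top x/\delta-1$, and let $y\in\mathbb R^{d-1}$ be orthonormal coordinates of the projection of $z$ on $b^\perp$. Then $g=\mathbf 1\{u<0\}$. The cube contains the ball $\|z\|\le1/p$. Active coordinates satisfy $0\le x_l/\delta\le\Lambda(1+u)$, so
$$
\|y\|\le C(1+|u|)\quad\text{throughout the cube.}\tag{B.1}
$$

Set $\kappa=1/(4pd)$ and $\eta=c_1t/\delta$, where $c_1$ is a small constant. For $\omega\in\{-1,1\}^{d-1}$, define the test sets
$$
T_{\omega,\pm}=\{\kappa\le\omega_ly_l\le2\kappa\text{ for all }l,\quad0<\pm u<\eta\}.
$$
They lie in the ball above and in $E_t$. Their volumes in the original coordinates are at least $c\delta^p\eta$, which gives (ii).

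Write $g'=\mathbf 1\{\lambda u+e_0+w^\top y<0\}$ and put $e_*=|e_0|+\kappa\|w\|_1$. Suppose that $D$ contains no test set. Each test set then has a point, off the boundary of $g'$, at which $g'=g$.

If $e_0\ge0$, choose $\omega$ to match the signs of $w$. On $T_{\omega,-}$ we have $e_0+w^\top y\ge e_*$ and $g=1$, so agreement at one point gives $\lambda\eta>e_*$. If $e_0<0$, the opposite signs and $T_{\omega,+}$ give the same inequality. In particular $\lambda>0$.

On $D$ it follows from (B.1) that
$$
|u|\le\frac{|e_0+w^\top y|}\lambda\le\eta\Big(1+\frac{\|y\|}\kappa\Big)\le C\eta(1+|u|).
$$
For small $c_1$ this yields $|u|\le2C\eta\le t/\delta$. Hence $D\subseteq E_t$, which proves (iii). ∎

The second case shows that $P(|b^\top X-\delta|\le t)\asymp t\delta^{p-1}$. Let $t\to0$, and repeat the argument after reflecting all coordinates. If $\beta\in\mathcal B$ and $\beta^\top X$ is shifted to have range $[0,A]$, its density therefore satisfies
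$$
f(s)\asymp\min(s,A-s)^{p-1}\quad\text{for almost every }s\in(0,A).\tag{B.2}
$$

**Lemma B.2 (Accuracy of the majority vote).** Let $N=\{H\ne g(X)\}$ and $\widehat D=\{\widehat g\ne g\}$. Then

(a) $\mathbb E\mathcal V(\widehat D)\le C\{\mathcal V(N)+\rho^2\}$;

(b) $\mathbb E\{P(\widehat D)^2+\mathcal V(\widehat D)\}\le C\{P(N)^2+\rho^2\}$.

Under the conditions of Proposition 3.2(iii), both bounds hold with $\rho^\circ$ in place of $\rho$.

*Proof.* Let $\varrho$ denote $\rho$ or $\rho^\circ$, as appropriate. If $n<4J$, then $\varrho\ge c$ and the bounds are trivial. Assume that $n\ge4J$.

*Step 1: variance at one scale.* Put
$$
v_t=\frac{\mu_t^2}{n_1\ell_t^{p_1}}+\frac{\mu_t^2}{n_2\ell_t^{p_2}}+\frac{\mu_t}{n_1n_2},\qquad y_t=\frac{\mu_t}\varrho,\qquad\gamma=\frac1{p+1}.
$$
Lemma B.1(i) gives $P(E_t)\le C\mu_t$ and $\mathcal V(E_t)\le Cv_t$. Doubling $t$ multiplies each of $\mu_t$ and $v_t$ by a factor in $[2,C]$. For $t\le p$ we claim that
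$$
v_t/\mu_t^2\le C(y_t^{-\gamma}+y_t^{-1}),\qquad\text{and hence}\qquad v_t\le C(\mu_t^2+\varrho^2).\tag{B.3}
$$
In both cases $n_1n_2\mu_t\ge y_t$. If $\varrho=\rho$, then $n_r\ge\rho^{-p_r/p}$ and $\ell_t\ge\mu_t^{1/p}$, so $n_r\ell_t^{p_r}\ge y_t^{p_r/p}$. If $\varrho=\rho^\circ$, then $1/8\le P(b^\top X<\delta)\le C\delta^p$, so $\ell_t\ge c$ and
$$
n_r\ell_t^{p_r}\ge cn\ge c(n_1n_2)^{1/3}\ge cy_t^{1/3}.
$$
The exponents $p_r/p$ and $1/3$ lie in $[\gamma,1]$, which proves (B.3).

*Step 2: the minimization inequality.* Fix a training block $j$ and let $D_j=\{\widehat g_j\ne g\}$. Call a scale $t\le p$ *good* if every $T\in\mathcal T_t$ contains more than twice as many training pairs as $N\cap E_{2t}$ does. Chebyshev's inequality for the test sets and Markov's inequality for $N\cap E_{2t}$ give
$$
\Pr(t\text{ is not good})\le C\Big\{\frac{v_t}{\mu_t^2}+\frac{P(N\cap E_{2t})}{\mu_t}\Big\}.\tag{B.4}
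$$

Unless $D_j$ is null, there is a largest scale $t$ with $D_j\not\subseteq E_t$, and $t\le p$. For this scale, $T\subseteq D_j\subseteq E_{2t}$ for some $T\in\mathcal T_t$. Almost surely some member of $\mathcal G_0$ agrees with $g$ on the block, so $\widehat g_j$ makes no more training errors than $g$. On $D_j$ exactly one of these two classifiers is correct. Thus at least half of the training pairs in $D_j$ lie in $N$, and this largest scale is not good.

*Step 3: a tail bound for one block.* For (b), set $\mathcal L(F)=P(F)^2+\mathcal V(F)$, $\Omega=P(N)^2+\varrho^2$ and $x_t=\mu_t^2/\Omega$. Then $y_t\ge x_t^{1/2}$ and $P(N)/\mu_t\le x_t^{-1/2}$. By (B.3) and (B.4),
$$
\Pr(t\text{ is not good})\le Cx_t^{-\gamma/2}\qquad\text{whenever }x_t\ge1.\tag{B.5}
$$

For (a), set $\mathcal L=\mathcal V$, $\Omega=\mathcal V(N)+\varrho^2$ and $x_t=v_t/\Omega$. By (B.3), $y_t\ge cx_t^{1/2}$ once $x_t$ exceeds a constant. The Cauchy–Schwarz inequality and Lemma B.1(i) give
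$$
P(N\cap E_{2t})\le E\{P(N\mid O_r)\mathbf 1(X_r\in F_{r,2t})\}\le C\{n_r\ell_t^{p_r}\mathcal V(N)\}^{1/2},\qquad r=1,2.
$$
Also $P(N\cap E_{2t})\le n_1n_2\mathcal V(N)$. One of the three terms of $v_t$ is at least $v_t/3$. The corresponding bound shows that $P(N\cap E_{2t})/\mu_t\le Cx_t^{-1/2}$ for $x_t\ge1$. So (B.5) holds in this case too.

In both cases $\mathcal L(E_{2t})\le C(1+x_t)\Omega$, and $x_{2t}\ge2x_t$. Summing (B.5) over the scales with $x_t\ge x$ and using Step 2 gives
$$
\Pr\{\mathcal L(D_j)>Cx\Omega\}\le Cx^{-\gamma/2},\qquad x\ge1 .
$$

*Step 4: majority voting.* Every point of $\widehat D$ lies in at least $J$ of the $2J-1$ sets $D_j$. Hence $\widehat D$ lies in the union of any $J$ of them. By (A.1), $\mathcal L(\widehat D)$ is at most $J^2$ times the median of the $\mathcal L(D_j)$. The blocks are independent, so
$$
\Pr\{\mathcal L(\widehat D)>Cx\Omega\}\le Cx^{-J\gamma/2},\qquad x\ge1.
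$$
Since $J\gamma/2>1$, integration gives $\mathbb E\mathcal L(\widehat D)\le C\Omega$. ∎

### B.2 Sets without Switches

Let $A_1,A_2\in[1/\Lambda,p]$ and $A=A_1+A_2$. Partition $(0,A)$ into measurable sets $G_0$, $G_1$ and $R$. A *switch* is a quadruple
$$
s,\quad s+u,\quad s+v,\quad s+u+v,\qquad0<u<A_1,\quad0<v<A_2,
$$
whose first and last points lie in one of $G_0,G_1$ and whose middle points lie in the other. We allow $u=v$.

**Lemma B.3 (Approximation by a half-line).** Suppose that there is no switch.

(i) For every interval $I\subseteq(0,A)$ and every positive $\zeta\ge|R\cap I|$, some half-line $L$ satisfies $|(G_1\triangle L)\cap I|\le C\zeta$.

(ii) Let $S$ have a density satisfying (B.2). For every positive $\epsilon\ge P(S\in R)$, some half-line $L$ satisfies $P(S\in G_1\triangle L)\le C\epsilon$.

*Proof of (i).* We first approximate $G_1\cap I$ by a bounded number of intervals. Split $I$ into at most $C$ intervals $W$ shorter than $\min(A_1,A_2)$. For a lag $u>0$, call $(s,s+u)$ an ascent if $s\in G_0$ and $s+u\in G_1$, and a descent in the reverse case. An ascent and a descent of the same lag within $W$ would form a switch.

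Put $F=G_1\cap W$. If $W$ has no descent of lag $u$, then $|F\setminus(F-u)|\le u+\zeta$. If it has no ascent, then $|(F-u)\setminus F|\le u+\zeta$. These two differences have equal measure. Summing over $W$, the function $\chi=\mathbf 1_{G_1\cap I}$ satisfies
$$
\|\chi(\cdot+u)-\chi\|_{L^1(\mathbb R)}\le C\zeta,\qquad0<u\le\zeta .
$$
Thus $\bar\chi(s)=\zeta^{-1}\int_0^\zeta\chi(s+u)\,du$ has $\|\bar\chi-\chi\|_{L^1}\le C\zeta$ and $\|\bar\chi'\|_{L^1}\le C$. By the one-dimensional coarea formula, $\bar\chi$ takes some value $\lambda\in(1/3,2/3)$ at most $C$ times. The function $\psi=\mathbf 1\{\bar\chi>\lambda\}$ therefore has at most $C$ maximal intervals of constancy in $I$, which we call pieces. Moreover $|\psi-\chi|\le3|\bar\chi-\chi|$.

We now reduce the number of pieces. Let $e=\zeta+\int_I|\psi-\chi|$. This bounds the measure of the points $s\in I$ with $s\notin G_{\psi(s)}$. Suppose that three consecutive pieces each have length at least $w$, and let $(s_1,s_2)$ be the middle one. Put $\theta=A_1/A$ and $\theta_0=\min(\theta,1-\theta)\ge c$. Draw $s$ and $s'$ independently and uniformly from $(s_1-\theta_0w,s_1)$ and $(s_2,s_2+\theta_0w)$, and set
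$$
u=\theta(s'-s)<A_1,\qquad v=(1-\theta)(s'-s)<A_2 .
$$
Both $s+u$ and $s+v$ lie in $(s_1,s_2)$. Each of the four points $s,s+u,s+v,s'$ has density at most $C/w$. They therefore form a switch with probability at least $1-Ce/w$, so $w\le Ce$.

Hence, whenever there are at least three pieces, one of them has length at most $Ce$. Reversing $\psi$ on it reduces the number of pieces and multiplies $e$ by at most a constant. After at most $C$ reversals there are at most two pieces, and still $e\le C\zeta$. This proves (i).

*Proof of (ii).* We may assume that $\epsilon$ is below a small constant. By (B.2), the density is at least $c\epsilon^{(p-1)/p}$ at distance more than $\epsilon^{1/p}$ from the endpoints. Thus $|R|\le\zeta:=C\epsilon^{1/p}$. Part (i) gives a half-line $L_0$, with endpoint $s_0\in[0,A]$, such that $|(G_1\triangle L_0)\cap(0,A)|\le C\zeta$.

Put $w=C_1\zeta$ for a large constant $C_1$. For small $\epsilon$ we have $w<\min(A_1,A_2)$. Suppose that $s\in G_0\cap L_0$ is more than $w$ from each of $0,s_0,A$. Then $s-u$ and $s+u$ both lie in $G_1$ for some $u\in(0,w)$, which is a switch. The same argument excludes points of $G_1\setminus L_0$ at that distance. Consequently
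$$
(G_1\triangle L_0)\cap(0,A)\subseteq R\cup\{s:\operatorname{dist}(s,\{0,s_0,A\})\le w\}.\tag{B.6}
$$
If $s_0$ is within $4w$ of an endpoint, this set has probability at most $\epsilon+Cw^p\le C\epsilon$, as required.

Otherwise the density is comparable to a single number $f_0\le C$ on $I=(s_0-2w,s_0+2w)$. Apply (i) on $I$, with $|R\cap I|+\epsilon$ in place of $\zeta$. The resulting half-line $L_1$ satisfies
$$
P\{S\in(G_1\triangle L_1)\cap I\}\le Cf_0(|R\cap I|+\epsilon)\le C\epsilon .
$$
Also $|(L_0\triangle L_1)\cap I|\le C\zeta<w$ when $C_1$ is large. So $L_1$ has the orientation of $L_0$ and its endpoint lies in $I$. The two half-lines then agree outside $I$, where (B.6) bounds the remaining probability by $C\epsilon$. ∎

### B.3 Reduction to Ranks

The next lemma is a real-variable version of Lemma 2.4 of Gravin, Sun and Tang (2022). The iterated-exponential construction is theirs.

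**Lemma B.4 (A transformation that hides spacings).** For every integer $n'\ge1$ and all $\eta,\epsilon>0$, there are a random strictly increasing $h:[-p,p]\to\mathbb R$ and a law $\nu$ with the following property. Whenever $t_1<\cdots<t_{n'}$ are at least $\eta$ apart, the law of $(h(t_1),\ldots,h(t_{n'}))$ is within total variation $\epsilon$ of $\nu$.

*Proof.* Cover $[-p,p]$ by $L$ consecutive half-open cells of length $\eta$. It suffices to construct bounded random variables with $b_1\ge1$ and $b_{i+1}\ge b_i+1$ such that $(b_{i_l}+\zeta_l)_{l\le n'}$ is within $\epsilon$ of one fixed law, for all $i_1<\cdots<i_{n'}\le L$ and all $\zeta_l\in[0,1]$. We then let $h$ map cell $i$ affinely onto $[b_i,b_i+1)$.

Use induction on $n'$, starting from $b_i=i$ when $n'=0$. Let $(b'_i)$ work for $n'-1$ with accuracy $\epsilon/2$, and set
$$
b_i=W+\sum_{j\le i}\Gamma^{b'_j}\omega_j .
$$
Here the $\omega_j$ are uniform on $[1,2]$ and $W$ is uniform on $[0,\Gamma']$, independently of each other and of $(b'_i)$.

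The first coordinate of $(b_{i_l}+\zeta_l)_l$ is $W$ plus a term bounded independently of $\Gamma'$. For $l\ge2$, the difference between coordinates $l$ and $l-1$ is $\Gamma^{b'_{i_l}}\omega_{i_l}$ plus a remainder. This remainder has modulus at most $(2L+1)\Gamma^{b'_{i_l}-1}$ and involves none of $W,\omega_{i_2},\ldots,\omega_{i_{n'}}$.

Shifting a uniform variable by a fraction of its range changes its law by at most that fraction in total variation. Choose $\Gamma$ large, and then $\Gamma'$ large. The first coordinate and the differences are then jointly within $\epsilon/2$ of
$$
\big(W,\ \Gamma^{b'_{i_2}}\omega_{i_2},\ \ldots,\ \Gamma^{b'_{i_{n'}}}\omega_{i_{n'}}\big).
$$
The law of this vector is obtained from that of $(b'_{i_2},\ldots,b'_{i_{n'}})$ by a fixed randomization. The induction hypothesis completes the proof. ∎

We use the lemma as follows. Consider two laws for the covariates and for latent outcomes in $[-p,p]$, with no ties almost surely. Let the observed outcomes be the images of the latent ones under $h$, drawn independently. Take $\eta$ and $\epsilon$ small. Under both laws, the data are then arbitrarily close in total variation to one common randomization of the covariates and the pooled ranks. If covariates and ranks have total variation distance at most $1/4$, we can therefore make the distance for the full data at most $1/2$. The map $h$ changes neither $H$ nor the link.

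## Appendix C. Proofs of Main Results

### C.1 Group-Level Results

**Proof of Theorem 3.1.** Shift the arm scores $\beta_r^\top X_r$ to obtain $S_r$ with range $[0,A_r]$. Regard $m$ as a function of $S=S_1+S_2$, whose range is $[0,A]$.

For any real $y_1,y_1',y_2,y_2'$,
$$
\big|\mathbf 1\{y_2>y_1\}+\mathbf 1\{y_2'>y_1'\}-\mathbf 1\{y_2>y_1'\}-\mathbf 1\{y_2'>y_1\}\big|\le1 .
$$
Indeed, the value $2$ would require $y_2>y_1\ge y_2'>y_1'\ge y_2$, and $-2$ is excluded in the same way. This is a cycle inequality of the kind used in random utility theory (Block and Marschak, 1960).

Let $0<u<A_1$ and $0<v<A_2$, and suppose that $s,s+u,s+v,s+u+v$ are Lebesgue points of $m$ in $(0,A)$. Write $s=s_1+s_2$ with $0<s_1<A_1-u$ and $0<s_2<A_2-v$. Apply the inequality to four independent units whose scores are conditioned to lie in small intervals around $s_1,s_1+u,s_2,s_2+v$. The arm-score densities are bounded above and below near these points. Taking expectations and shrinking the intervals gives
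$$
|m(s)+m(s+u+v)-m(s+u)-m(s+v)|\le1.\tag{C.1}
$$

Let $G_1$ and $G_0$ be the Lebesgue points with $m>3/4$ and $m<1/4$, respectively, and let $R$ be the rest of $(0,A)$. By (C.1) there is no switch. Since $Q=E[m(S)\{1-m(S)\}]$, we have $P(S\in R)\le16Q/3$. Also $|m-\mathbf 1_{G_1}|\le4m(1-m)$ almost everywhere. Lemma B.3(ii) now yields
$$
\inf_LE|m(S)-\mathbf 1_L(S)|\le CQ,
$$
where the infimum is over half-lines. It is attained because the expression is continuous in the endpoint of $L$, which may be restricted to $[0,A]$.

Finally, any classifier satisfies $P\{H\ne g(X)\}=E|m(S)-g(X)|\ge Q$. ∎

**Proof of Proposition 3.2.** At least half of the labelled units, and half of all units, are unreserved in each arm. Given the training blocks, $\widehat\Delta(\infty)$ has mean $E\widehat g+E(H-\widehat g)=\Delta$. Its two summands have conditional variances at most $C/M$ and $C\mathcal V(N\cup\widehat D)$. The variance of their sum is at most twice the sum of these bounds, so (A.1) and Lemma B.2(a) prove (i).

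For (ii), write $Z=\mathbb P(H-\widehat g)=Z_1+Z_2$, where $Z_1=\mathbb P(H-g)$ and $Z_2=\mathbb P(g-\widehat g)$. Then $\mathbb E|Z_1|\le C_0q$, and Lemma B.2(b) gives
$$
\mathbb EZ_2^2\le C\,\mathbb E\{P(\widehat D)^2+\mathcal V(\widehat D)\}\le C(q^2+\rho^2)=C\tau q .
$$
We use the elementary inequalities
$$
|Z-[Z]_\tau|\le|Z_1|+Z_2^2/\tau,\qquad[Z]_\tau^2\le2\tau|Z_1|+2Z_2^2 .
$$
The first, with (i), bounds the bias by $Cq$. For the variance, write
$$
\widehat\Delta(\tau)-Eg=(\mathbb Q\widehat g-E\widehat g)+(E\widehat g-Eg)+[Z]_\tau .
$$
The three terms have second moments at most $C/M$, $\mathbb EP(\widehat D)^2$ and $C\tau q$, respectively. Lemma B.2(b) then proves (ii). Part (iii) follows from the last assertion of that lemma. ∎

### C.2 Minimax Upper Bounds

**Proof of the upper bounds in Theorem 3.3.** In each group take $g$ from Theorem 3.1. Then $P(N)\le C_0q_k$, and $\mathcal V(N)\le Cq_k/n_k$ by (A.1). Let $B$ minimize (3). We may remove from $B$ every group with $q_k=0$.

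Use $\tau_k=q_k+\rho_k^2/q_k$ for $k\in B$ and $\tau_k=\infty$ otherwise. By Proposition 3.2 and independence of the groups, the mean squared error is at most a constant multiple of
$$
\Big(\sum_{k\in B}a_kq_k\Big)^2+\sum_{k\in B}a_k^2q_k^2+\sum_{k\notin B}\frac{a_k^2q_k}{n_k}+\sum_ka_k^2\Big(\frac1{M_k}+\rho_k^2\Big).
$$
The second term is at most the first, which proves (i).

For (ii), suppose first that $C_0q_k\le1/8$. Then $|Eg-\Delta_k|\le1/8$, so Proposition 3.2(iii) replaces $\rho_k$ by $\rho_k^\circ$. In the remaining groups $q_k\ge c$. There $\rho_k^2\le n_k^{-2}\le C\min(q_k^2,q_k/n_k)$, and the term $a_k^2\rho_k^2$ is absorbed by $\mathcal A$. ∎

**Proof of the upper bounds in Theorem 3.5.** Take $g=\mathbf 1\{\beta^\top x>s_0\}$, so that $P(N\mid X)\le2e^{-|\beta^\top X-s_0|/\sigma}$. The arm scores have bounded densities, hence $P(N)\le C\sigma$.

Because $0\le P(N\mid O_1,X_2)\le1$, its conditional second moment given $X$ is at most $P(N\mid X)$. Minkowski's integral inequality gives
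$$
\big[E\{P(N\mid O_1)^2\mid X_1\}\big]^{1/2}\le\int P(N\mid X_1,X_2=x_2)^{1/2}\,dP_{X_2}(x_2)\le C\sigma .
$$
The same holds with the arms exchanged. Thus $\mathcal V(N)\le C\{\sigma^2/n+\sigma/(n_1n_2)\}$. Apply Proposition 3.2(i) and add the group variances.

In the balanced class, use Proposition 3.2(iii) if $P(N)\le1/8$. Otherwise $\sigma\ge c$, so $\rho^2\le C\sigma^2/n$. ∎

### C.3 Minimax Lower Bounds

**Proof of the lower bounds in Theorems 3.3 and 3.5.** Unless stated otherwise, the covariates are uniform. Put
$$
U=\sum_{l\le p_1}(X_{1l}-\tfrac12),\qquad V=\sum_{l\le p_2}(X_{2l}-\tfrac12),\qquad S=V-U .
$$
All three densities are at most one, and that of $S$ is at least $c$ on $[0,1/2]$.

Each of constructions (a)–(d) gives two priors for one group, with data laws at total variation distance at most $1/2$. Under independent priors across groups, the posterior variance of $\Delta_a$ is $\sum_ka_k^2\operatorname{Var}(\Delta_k\mid\text{data})$. By (A.2), separations $\delta_k$ in the group targets therefore give the lower bound $\sum_ka_k^2\delta_k^2/8$. In each group we choose the applicable construction with the largest separation.

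*(a) Covariate term, all classes.* Let $Y_1=U$ and $Y_2=V$, so that the link is a step. In an arm with $M_r=M$, give $X_r$ the density $1+\theta(x_{r1}-1/2)$, where $\theta\in\{0,M^{-1/2}\}$. Then
$$
\Delta=\tfrac12+\theta\operatorname{Cov}(\mathbf 1\{S>0\},X_{r1}).
$$
The covariance, computed under the uniform law, is nonzero and at most $1/8$ in modulus. The Kullback–Leibler divergence is at most $M\theta^2/12\le1/12$, and the separation is at least $cM^{-1/2}$.

*(b) Endpoint term, full classes.* By symmetry, suppose that the maximum in (2) occurs at $r=1$. Let $U'=U+p_1/2$ and $V'=V+p_2/2$, both nonnegative, and set
$$
Y_1=U'-\theta\mathbf 1\{U'<\theta\},\qquad Y_2=-V',\qquad\theta\in\{0,(2n_1)^{-1/p_1}\}.
$$
Then $H=\mathbf 1\{U'+V'<\theta\}$, so the link is a step and $\Delta=\theta^p/p!$. With the same covariates, the two data sets coincide unless some labelled unit in arm 1 has $U'<(2n_1)^{-1/p_1}$. This has probability at most $1/2$. The separation is at least $c\rho$.

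*(c) Pair term, all classes.* Let $Y_1=h(U+\theta)$ and $Y_2=h(V)$, with $h$ from Lemma B.4 and $\theta\in\{0,1/(4n_1n_2)\}$. The link is a step, and $\Delta=P(S>\theta)\in[1/4,1/2]$. The pooled ranks coincide unless some labelled pair has $0<S\le1/(4n_1n_2)$. This has probability at most $1/4$. The separation is at least $c\rho^\circ$.

*(d) Transition terms, steep-link classes.* If $\sigma<1/(n_1n_2)$, both terms involving $\sigma$ are at most $(\rho^\circ)^2$, and (c) suffices. Otherwise assume by symmetry that $n_1\le n_2$, and put $n_*=n_1\min(1,\sigma n_2)\ge1$. Let
$$
Y_1=h(U+\sigma\xi/4),\qquad Y_2=h(V),
$$
where $\xi$ is an independent Bernoulli variable with mean $1/2+\theta$, and $\theta\in\{0,1/(8\sqrt{n_*})\}$. The link differs from a step only on $[0,\sigma/4]$, and
$$
\Delta=\tfrac12-(\tfrac12+\theta)P(0<S\le\sigma/4).
$$
Both laws therefore lie in $\mathcal S^\circ(\sigma)$.

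Given the covariates, the ranks depend on a unit's $\xi$ only if its score $U$ is within $\sigma/4$ of the score of another labelled unit. The expected number of such units is at most $n_*$. The divergence for covariates and ranks is thus at most $4\theta^2n_*\le1/16$, and their total variation distance is below $1/4$. The squared separation is at least
$$
\frac{c\sigma^2}{n_*}=c\max\Big(\frac{\sigma^2}{n_1},\frac\sigma{n_1n_2}\Big).
$$

Constructions (a)–(d) prove the lower bounds in Theorem 3.5. They also give every term in Theorem 3.3 except $\mathcal A$.

*(e) Aggregate residual term.* We perturb all groups together, as in the modulus bounds of Donoho and Liu (1991). Groups with $a_kq_k=0$ contribute nothing to (3), so we hold them fixed and omit them from the sums below.

In each other group start from $Y_1=U$ and $Y_2=V$. In an arm with $n_{rk}=n_k$, replace each outcome independently with probability $\pi_k$, by $p$ if $r=1$ and by $-p$ if $r=2$. The link is $(1-\pi_k)\mathbf 1\{s>0\}$, the residual variance is $\pi_k(1-\pi_k)/2$, and $\Delta_k=(1-\pi_k)/2$. The law lies in $\mathcal P^\circ(q_k)$ whenever $\pi_k\le2q_k$.

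For $\lambda>0$ let
$$
\delta_k=q_k\min(1,\lambda a_k/n_k),\qquad\Psi=\sum_k\frac{n_k\delta_k^2}{q_k},\qquad\omega=\sum_ka_k\delta_k .
$$
Choose $\lambda$ so that $\Psi=1$. If this is impossible, choose it so large that $\delta_k=q_k$ for all $k$; then $\Psi<1$ by continuity. Compare $(\pi_k)=(q_k)$ with $(\pi_k)=(q_k+\delta_k)$. The divergence is at most $4\Psi/3\le4/3$, so the total variation distance is at most $\sqrt{2/3}$. By (A.2), the risk is at least $c\omega^2$.

With $B=\{k:\delta_k=q_k\}$,
$$
\omega=\sum_{k\in B}a_kq_k+\lambda\sum_{k\notin B}\frac{a_k^2q_k}{n_k}.
$$
If the second sum is nonempty, then $1=\Psi\le\lambda\omega$. Hence $\omega^2\ge\omega/\lambda\ge\sum_{k\notin B}a_k^2q_k/n_k$. In every case $\omega^2\ge(\sum_{k\in B}a_kq_k)^2$, so $2\omega^2\ge\mathcal A$. Taking the larger of this bound and the bound from (a)–(c) completes the proof. ∎

To obtain the smooth links in Remark 3.4, add to $U$ an independent variable with a smooth density supported in $[0,\epsilon]$ in constructions (a), (b) and (e). The total variation bounds are unchanged. Targets and residual variances change by $O(\epsilon)$, and the latter were strictly below $q_k$. Now let $\epsilon\to0$.

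**Proof of Corollary 3.4.** Here $\rho_k=n^{-p/p_{\max}}=n^{-1-p_{\min}/p_{\max}}$. The two extreme choices of $B$ give $\mathcal A\le\min\{q^2,q/(Kn)\}$. Conversely, the expression in (3) is at least $q^2/4$ if $B$ contains at least half of the groups, and at least $q/(2Kn)$ otherwise. ∎
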